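# Which Modal Axioms Matter for Agent-Alternating Reasoning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal formula is *agent-alternating* if no agent's modality occurs directly under a modality of the same agent. Ding, Holliday, and Zhang determined which of the fifteen logics of the modal cube have the same agent-alternating theorems, assuming that all agents obey the same logic. We remove both restrictions. Let each of two or more agents obey an arbitrary consistent normal modal logic, with no interaction axioms. We give a necessary and sufficient condition, in terms of the single-agent logics, for the agent-alternating theorems of one such system to be included in those of another. Kripke completeness is not assumed. When all agents share a logic, the result is a dichotomy: either the logic collapses to $\mathsf K$ or $\mathsf{KD}$, possibly with a bound on the number of successors, or no other logic has the same agent-alternating theorems. For the smaller class of *agent-nonrepeating* formulas, we show that only the single-agent theorems of modal depth at most one matter.

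## 1 Introduction

Much epistemic reasoning passes back and forth between agents without asking what an agent thinks about her own attitudes. Ding, Holliday, and Zhang [3] showed that for such reasoning, the introspection axioms $\mathsf 4$ and $\mathsf 5$ add nothing to $\mathsf K$ or $\mathsf{KD}$, although they do add something to $\mathsf T$. One might conclude that introspection matters for knowers and not for believers. Two examples show that the situation changes when agents obey different logics.

**A knower and a believer.** Let $a$ obey $\mathsf{KD45}$ and let $b$ obey $\mathsf{S5}$. An argument from [3] goes through:

1. $\Diamond_a\Box_b\Diamond_a p\to\Diamond_a\Diamond_a p$ (by $\mathsf T$ for $b$)
2. $\Diamond_a\Box_b\Diamond_a p\to\Diamond_a p$ (from 1, by $\mathsf 4$ for $a$)

The introspection used here is the *believer's*. We will see that the knower's introspection is idle: weakening her logic to $\mathsf T$ loses no agent-alternating theorem.

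**A symmetric believer.** Now let $a$ obey $\mathsf{KDB}$, with $b$ as before.

1. $\Diamond_a\Box_b\Box_a\Diamond_b p\to\Diamond_a\Box_a\Diamond_b p$ (by $\mathsf T$ for $b$)
2. $\Diamond_a\Box_b\Box_a\Diamond_b p\to\Diamond_b p$ (from 1, by $\mathsf B$ for $a$)
3. $\Diamond_b\Diamond_a\Box_b\Box_a\Diamond_b p\to\Diamond_b p$ (from 2, by $\mathsf 4$ for $b$)

This time the knower's introspection is needed. Formula 3 fails at world $1$ if $R_a$ is the identity, $R_b$ is the reflexive closure of $1\to2\to3$, and $p$ holds only at $3$.

So whether one agent's axioms matter depends on the other agents' logics. Our question is exactly how.

According to [3], Lakemeyer and Lespérance [6] already stated that $\mathsf K$ and $\mathsf{K45}$ agree on agent-alternating formulas. The most complete result we know is [3, Theorem 3.6], which treats the fifteen logics of the cube, shared by all agents. Systems without interaction axioms are called *fusions*, and their transfer theory is well developed [1, 5, 9, 10]. We borrow from it the use of types and of atomless Boolean algebras. Formulas like the $\mathsf T_n$ of §4 appear in Pietruszczak's classification [8] of the depth-one theorems of logics between $\mathsf{C1}$ and $\mathsf{S5}$.

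In §2, we introduce formulas that force a path to return to its starting point. In §3, we use them to characterize inclusion between the agent-alternating fragments of any two fusions of consistent normal logics. In §4, we deduce which systems collapse, recovering the main theorem of [3] as a special case. In §5 and §6, we treat agent-nonrepeating formulas and questions from [3] about common belief. We close in §7 with some open problems.

## 2 Alternating, returning, and guarded formulas

Fix a set $A$ of at least two agents and countably infinitely many proposition letters. We write $\bigcirc$ for either $\Box$ or $\Diamond$, and *depth* for modal depth.

**Definition 2.1.** As in [3], define the languages $\mathcal L_{-a}$ simultaneously: $\mathcal L_{-a}$ consists of the Boolean combinations of letters and formulas $\bigcirc_b\psi$ with $b\ne a$ and $\psi\in\mathcal L_{-b}$. The set $\mathcal L_{alt}$ of *agent-alternating* formulas is the Boolean closure of $\bigcup_a\mathcal L_{-a}$.

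An *$a$-formula* is a Boolean combination of letters and formulas $\bigcirc_a\psi$ with $\psi\in\mathcal L_{-a}$. Every $a$-formula belongs to $\mathcal L_{-b}$ for all $b\neq a$.

**Notation 2.2.** A *logic* is a consistent normal unimodal logic. A *profile* is a family $\mathbf L=(\mathsf L_a)_{a\in A}$ of logics. For unimodal $\theta$, let $\theta_a$ be $\theta$ with its modalities indexed by $a$. The fusion $\bigotimes\mathbf L$ is the least normal multimodal logic containing $\theta_a$ for all $a\in A$ and $\theta\in\mathsf L_a$. Put $\mathbf L|_{alt}=\bigotimes\mathbf L\cap\mathcal L_{alt}$.

To cover Kripke incomplete logics, we let *frame* mean general frame, and all valuations are admissible. Every normal logic is sound and complete for its frames [2]. Unimodal frames are assumed to have countably many admissible sets, as canonical ones do. We also use Makinson's theorem [7]: every logic is valid on the reflexive singleton or on the irreflexive singleton.

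The next definitions concern unimodal formulas in negation normal form, built from literals, $\top$, and $\bot$ by $\wedge,\vee,\Box,\Diamond$.

**Definition 2.3.** Let $\theta\langle\beta\rangle$ be defined by leaving literals and constants fixed, commuting with $\wedge$ and $\vee$, and setting
$$(\bigcirc\eta)\langle\beta\rangle=\Box\beta\wedge\bigcirc(\eta\langle\beta\rangle).$$
A formula $\rho$ is *$\mathsf L$-returning* if $\rho\langle p\rangle\to p\in\mathsf L$ for a letter $p$ not in $\rho$.

Informally, evaluating a returning formula at a world leads back to that world. For example, $\Diamond\top$ is $\mathsf T$-returning, and $\Diamond\Box\top$ is $\mathsf{KB}$-returning.

**Definition 2.4.** For a literal $y$, let $\theta^y$ result from conjoining $y$ to every occurrence of a subformula $\bigcirc\eta$ that lies in the scope of a modality. Let $\theta^{(y)}$ result from doing this to all occurrences of such subformulas, including the outermost. Thus
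$$(\bigcirc\eta)^y=\bigcirc(\eta^{(y)}),\qquad(\bigcirc\eta)^{(y)}=y\wedge(\bigcirc\eta)^y.$$

In $\mathsf K$ we have $\theta\langle\top\rangle\leftrightarrow\theta$ and $\theta^y\to\theta$. If $\theta$ has depth at most one, then $\theta^y=\theta$, and $\theta\wedge\Box p$ implies $\theta\langle p\rangle$.

**Definition 2.5.** The *rank* $r(\mathsf L,\mathsf L')$ is the largest of the following numbers whose condition holds, and is $0$ if none holds.

1. Some $\mathsf L$-returning formula is $\mathsf L'$-consistent.
2. For some $\mathsf L$-returning $\rho$ and some letter $q$, the formula $q\wedge\rho^{\neg q}$ is $\mathsf L'$-consistent.
3. Some $\mathsf L$-returning formula of depth at most one is $\mathsf L'$-consistent.

Condition 3 implies condition 2 by taking $q$ fresh, and condition 2 implies condition 1.

**Definition 2.6.** The *$\mathsf L$-guarded* formulas are defined by induction on depth. A formula $\theta$ is $\mathsf L$-guarded if it is built by $\wedge,\vee$ from literals, constants, and formulas $\bigcirc\eta$, where each $\eta$ is built by $\wedge,\vee$ from literals, constants, and formulas that are both $\mathsf L$-guarded and $\mathsf L$-returning. We call the latter formulas the *guards* of $\theta$. Put
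$$\mathsf L^1=\{\neg\theta\in\mathsf L\mid\theta\text{ has depth}\le1\},\qquad \mathsf L^g=\{\neg\theta\in\mathsf L\mid\theta\text{ is }\mathsf L\text{-guarded}\}.$$

Then $\mathsf L^1\subseteq\mathsf L^g\subseteq\mathsf L$. The inclusion $\mathsf L^g\subseteq\mathsf L'$ says that every $\mathsf L'$-consistent $\mathsf L$-guarded formula is $\mathsf L$-consistent, and similarly for $\mathsf L^1$.

## 3 Comparing logics by $\mathcal L_{alt}$

We need two tools. The first replaces the unraveling used in [3], and its proof follows the method of Thomason [9] and Wolter [10]. A *labeling* of a frame is a map from its worlds to a finite set, with admissible fibers.

**Lemma 3.1 (Gluing).** Let $\Lambda$ be finite. For each $a\in A$, let $\mathcal F_a$ be an $\mathsf L_a$-frame with a labeling $\lambda_a$ onto $\Lambda$. Then there is a $\bigotimes\mathbf L$-frame with a labeling $\lambda$ onto $\Lambda$ such that, for each of its worlds $w$ and each $a$, some $v\in\mathcal F_a$ satisfies
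$$\lambda(w)=\lambda_a(v)\quad\text{and}\quad\lambda[R_a(w)]=\lambda_a[R(v)].$$

*Proof.* Let $\mathfrak A_a$ be the modal algebra of admissible sets of $\mathcal F_a$. Let $\mathfrak B_a$ consist of the locally constant functions from Cantor space to $\mathfrak A_a$, with pointwise operations. This algebra is countable and atomless. It validates $\mathsf L_a$, being a subalgebra of a power of $\mathfrak A_a$, and it contains $\mathfrak A_a$ as the constant functions.

The elements $\lambda_a^{-1}(l)$, for $l\in\Lambda$, partition the unit of $\mathfrak B_a$. The Boolean algebra below each of them is countably infinite and atomless, and all such algebras are isomorphic. We may therefore identify the Boolean reducts of all the $\mathfrak B_a$ so that $\lambda_a^{-1}(l)$ is an element $e_l$ independent of $a$. With all the operators, this algebra validates $\bigotimes\mathbf L$.

Take its general ultrafilter frame, and let $\lambda(w)=l$ iff $e_l\in w$. This labeling is onto. If $\lambda(w)=l$ and $\lambda[R_a(w)]=S$, then $w$ contains
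$$e_l\wedge\bigwedge_{s\in S}\Diamond_ae_s\wedge\bigwedge_{s\in\Lambda\setminus S}\neg\Diamond_ae_s.$$
This is thus a nonzero element of $\mathfrak A_a$, and any world $v$ in it is as required. ∎

The second tool converts nested formulas into alternating ones. It extends the elimination of an intervening factive modality in [3, Proposition 3.9].

**Definition 3.2.** Fix a profile $\mathbf L$ and a multi-agent model $\mathcal N$ in which every admissible set is *named*, that is, is the value of some letter. We do not require $\mathcal N$ to satisfy $\bigotimes\mathbf L$. A set $Y$ of worlds is *$c$-transparent* if for every $c$-formula $\alpha$ there is $\alpha^\dagger\in\mathcal L_{-c}$ such that

- $\alpha^\dagger\to\alpha\in\bigotimes\mathbf L$, and
- $\alpha\to\alpha^\dagger$ is true throughout $Y$.

The empty set is $c$-transparent, using $\bot$. Subsets of $c$-transparent sets are $c$-transparent, and so are their finite unions, using disjunctions.

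**Lemma 3.3.** Let $y$ name a $c$-transparent set, let $\theta$ be unimodal, and let $U$ be the truth set of $(\theta^y)_c$ in $\mathcal N$.

1. If $\theta$ is $\mathsf L_c$-returning, then $U$ is $d$-transparent for every $d\ne c$.
2. If $\mathbf L|_{alt}$ is true throughout $\mathcal N$ and $U\neq\varnothing$, then $\theta$ is $\mathsf L_c$-consistent.

*Proof.* Read all unimodal formulas with index $c$. Let $\beta\in\mathcal L_{-c}$ be true throughout $\mathcal N$. For each unimodal $\eta$, define a $c$-formula $\eta^*$ and a formula $\eta^\sharp\in\mathcal L_{-c}$. Both translations fix literals and constants and commute with $\wedge,\vee$, and
$$(\bigcirc\eta)^*=\Box_c\beta\wedge\bigcirc_c(\eta^\sharp),\qquad(\bigcirc\eta)^\sharp=((\bigcirc\eta)^*)^\dagger.$$
Simultaneous induction, using Definition 2.4 and the two properties of $\dagger$, gives:

- $\eta^*\to\eta\langle\beta\rangle$ and $\eta^\sharp\to\eta\langle\beta\rangle$ belong to $\bigotimes\mathbf L$;
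- $\eta^y\to\eta^*$ and $\eta^{(y)}\to\eta^\sharp$ are true throughout $\mathcal N$.

For (1), let $\alpha$ be a $d$-formula, let $z$ name its truth set, and take $\beta=z\to\alpha$. Since $\theta$ is returning, $\theta\langle\beta\rangle\to\beta\in\bigotimes\mathbf L$. Hence $z\wedge\theta^*$ implies $\alpha$ in $\bigotimes\mathbf L$. This formula belongs to $\mathcal L_{-d}$ and holds at every world of $U$ where $\alpha$ holds.

For (2), take $\beta=\top$. If $\neg\theta\in\mathsf L_c$, then $\neg\theta^*\in\mathbf L|_{alt}$. But $\theta^*$ holds on $U$. ∎

We can now state the classification.

**Theorem 3.4.** Let $\mathbf L$ and $\mathbf L'$ be profiles. Put $r_a=r(\mathsf L_a,\mathsf L'_a)$ and $m_a=\max_{b\ne a}r_b$, and define the *visible part* of $\mathsf L_a$ by
$$\mathrm{Vis}_a(\mathbf L,\mathbf L')=\begin{cases}\mathsf L_a&\text{if }m_a=3\text{ or }(r_a,m_a)=(3,2),\\ \mathsf L_a^g&\text{if }(r_a,m_a)=(3,1),\\ \mathsf L_a^1&\text{otherwise.}\end{cases}$$
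Then
$$\mathbf L|_{alt}\subseteq\mathbf L'|_{alt}\quad\text{iff}\quad\mathrm{Vis}_a(\mathbf L,\mathbf L')\subseteq\mathsf L'_a\text{ for every }a\in A.$$

*Proof.* The two directions are Propositions 3.5 and 3.6 below. ∎

**Proposition 3.5 (Collapsing).** If $\mathrm{Vis}_a(\mathbf L,\mathbf L')\subseteq\mathsf L'_a$ for every $a$, then every $\bigotimes\mathbf L'$-consistent $\varphi\in\mathcal L_{alt}$ is $\bigotimes\mathbf L$-consistent.

*Proof.* Let $\varphi$ hold somewhere in a model $\mathcal N'$ on a $\bigotimes\mathbf L'$-frame. Let $n$ be its depth and $B$ the finite set of agents occurring in it. The *type* of a world is the set of subformulas of $\varphi$ true there, and $T$ is the set of types occurring in $\mathcal N'$. For $c\in B$ and $t\in T$, let $C_c(t)$ consist of those $S\subseteq T$ for which some world of type $t$ has exactly $S$ as the set of types of its $c$-successors.

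Choose distinct letters $p$ and $p_t$ for $t\in T$, and put $\hat t=p_t\wedge\bigwedge_{s\ne t}\neg p_s$. We define unimodal formulas, variants of Fine's normal forms [4], by recursion on $k$, simultaneously for all $c\in B$. Call $t$ *$(c,k)$-open* if $\delta_d^k(t)$ is $\mathsf L_d$-returning for some $d\in B\setminus\{c\}$, and set
$$\delta_c^0(t)=\hat t,\qquad \eta_c^k(t)=\begin{cases}\delta_c^k(t)&\text{if }t\text{ is }(c,k)\text{-open},\\ \hat t&\text{otherwise,}\end{cases}$$
$$\delta_c^{k+1}(t)=\hat t\wedge\bigvee_{S\in C_c(t)}\Big(\Box\bigvee_{s\in S}\eta_c^k(s)\wedge\bigwedge_{s\in S}\Diamond\eta_c^k(s)\Big).$$
These formulas have two basic properties.

**(a)** Each $\delta_c^k(t)$ is $\mathsf L'_c$-consistent. Indeed, interpret each $p_s$ in $\mathcal N'$ by the worlds of type $s$. By induction on $k$, the formula $\delta_c^k(t)$, read with index $c$, holds at every world of type $t$.

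**(b)** If $\delta_c^k(t)$ is $\mathsf L_c$-returning, so is $\delta_c^{k+1}(t)$. To see this, we prove along with it that $\mathsf K$ contains
$$\delta_c^{k+1}(t)\langle p\rangle\to\delta_c^k(t)\langle p\rangle\quad\text{and}\quad\eta_c^{k+1}(t)\langle p\rangle\to\eta_c^k(t)\langle p\rangle.$$
The first implication is immediate for $k=0$. If it holds at $k$ for all $c$ and $t$, then so does (b). Openness therefore persists from $k$ to $k+1$, which gives the second implication at $k$. Monotonicity then gives the first at $k+1$.

*Step 1: each $\delta_c^k(t)$ is $\mathsf L_c$-consistent.* If the visible part for $c$ is $\mathsf L_c$, this follows from (a).

If the third clause of the theorem applies to $c$, then either $m_c=0$ or no agent has rank 3. If $m_c=0$, then by (a) no type is ever $(c,k)$-open. If no agent has rank 3, then by induction on $k$ every $\delta_d^k(t)$ has depth at most one and so, by (a), is not returning. In both cases $\delta_c^k(t)$ has depth at most one, and we use (a) and $\mathsf L_c^1\subseteq\mathsf L'_c$.

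In the remaining case $m_c=1$. We claim that if $t$ is $(c,k)$-open, then $\delta_c^k(t)$ is $\mathsf L_c$-returning. Take the least $j\le k$ such that $\rho=\delta_d^j(t)$ is $\mathsf L_d$-returning for some $d\in B$. By minimality, $\eta_d^i(t)=\hat t$ for all $i<j$. So each nested modality of $\rho$ is an outermost modality of an occurrence of some $\delta_d^i(s)$ with $s\ne t$, and that formula has $\neg p_t$ as a conjunct. Hence $\rho$ implies $p_t\wedge\rho^{\neg p_t}$ in $\mathsf K$. By (a), $r_d\ge2$, so $d=c$, and the claim follows from (b).

By the claim and induction on $k$, every $\delta_c^k(t)$ is $\mathsf L_c$-guarded. Now use (a) and $\mathsf L_c^g\subseteq\mathsf L'_c$.

*Step 2: labeled frames.* Let $\Lambda$ consist of the triples $(t,k,J)$ with $t\in T$ and $0\le k\le n$, where either $J=\varnothing$, or $J=\{d\}$ for some $d\in B$ such that $t$ is not $(d,k)$-open. Informally, $J$ records an agent whose modalities need not be evaluated correctly.

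Call a world with label $(t,k,J)$ *$c$-active* if $k\ge1$ and $c\notin J$. A labeled unimodal frame is *$c$-correct* if at every $c$-active world, with label $(t,k,J)$:

- (i) the first coordinates of the successors' labels form a set in $C_c(t)$;
- (ii) each successor's label $(s,j,J')$ satisfies $j\ge k-1$ and $J'\subseteq\{c\}$.

Fix $c\in B$ and $l=(t,k,J)\in\Lambda$. We construct a $c$-correct $\mathsf L_c$-frame in which $l$ occurs. If $k=0$ or $c\in J$, label any $\mathsf L_c$-frame constantly by $l$. Otherwise choose a model on an $\mathsf L_c$-frame and a nonempty admissible set $X$ as follows.

- If $J=\varnothing$, use Step 1 to satisfy $\delta_c^k(t)$, make $p$ true everywhere, and let $X$ be the truth set of $\delta_c^k(t)\langle p\rangle$.
- If $J=\{d\}$ with $d\ne c$, then $t$ is not $(d,k)$-open, so $\delta_c^k(t)$ is not $\mathsf L_c$-returning. Satisfy $\delta_c^k(t)\langle p\rangle\wedge\neg p$, and let $X$ be its truth set.

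Give the worlds of $X$ the label $l$. If $x\notin X$ satisfies some $\hat s$, let $j\le k$ be greatest such that $x\models\eta_c^j(s)\langle p\rangle$; the value $j=0$ always qualifies. Label $x$ by $(s,j,\varnothing)$ if $s$ is $(c,j)$-open, and by $(s,j,\{c\})$ otherwise. Label all remaining worlds by $(t,0,\varnothing)$. All fibers are admissible.

Let $x$ be $c$-active, with label $(s,j,J')$. By construction $1\le j\le k$ and $x\models\delta_c^j(s)\langle p\rangle$. So $x\models\Box p$, and there is $S\in C_c(s)$ such that every successor satisfies $\eta_c^{j-1}(u)\langle p\rangle$ for some $u\in S$, with every $u\in S$ represented. This gives (i).

A successor outside $X$ satisfies (ii) by the maximality in its label. A successor in $X$ satisfies $p$, which is possible only if $J=\varnothing$. Its label is then $(t,k,\varnothing)$, and (ii) holds again.

*Step 3: gluing.* For $c\in B$, let $\mathcal F_c$ be the disjoint union of these frames over all $l\in\Lambda$. For $c\notin B$, take a disjoint union of constantly labeled $\mathsf L_c$-frames, one for each label. Lemma 3.1 gives a $\bigotimes\mathbf L$-frame in which all labels occur and $R_c$ is $c$-correct for every $c\in B$. Make each letter of $\varphi$ true at a world labeled $(t,k,J)$ iff it belongs to $t$.

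Suppose that $w$ has label $(t,k,J)$, that $\psi$ is a subformula of $\varphi$ of depth at most $k$, and that $\psi\in\mathcal L_{-d}$ if $J=\{d\}$. We show by induction on $\psi$ that $w\models\psi$ iff $\psi\in t$.

Only the case $\psi=\bigcirc_c\chi$ needs an argument. Here $w$ is $c$-active, and $\chi\in\mathcal L_{-c}$ because $\varphi$ is alternating. By (ii), the induction hypothesis applies to $\chi$ at every $c$-successor of $w$. By (i), the types in their labels are exactly the types of the $c$-successors of some world of type $t$ in $\mathcal N'$. The equivalence follows.

Thus $\varphi$ holds at any world labeled $(t,n,\varnothing)$ with $\varphi\in t$. ∎

**Proposition 3.6 (Non-collapsing).** Suppose that $\mathbf L|_{alt}\subseteq\mathbf L'|_{alt}$, and let $a\ne b$.

1. $\mathsf L_a^1\subseteq\mathsf L'_a$.
2. If $r_b=3$, then $\mathsf L_a\subseteq\mathsf L'_a$.
3. If $r_b=3$ and $r_a\ge2$, then $\mathsf L_b\subseteq\mathsf L'_b$.
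4. If $r_b=3$ and $r_a\ge1$, then $\mathsf L_b^g\subseteq\mathsf L'_b$.

*Proof.* One construction serves for all four parts. Take models $\mathcal M_1,\mathcal M_3$ on $\mathsf L'_b$-frames, a model $\mathcal M_2$ on an $\mathsf L'_a$-frame, and an admissible set $Q\subseteq W_2$. Define relations on $W_1\times W_2\times W_3$ as follows.

- $R_a$ moves only the second coordinate, as in $\mathcal M_2$.
- If the second coordinate is in $Q$, then $R_b$ moves only the first, as in $\mathcal M_1$. Otherwise it moves only the third, as in $\mathcal M_3$.
- Every other $R_c$ is the identity or is empty, chosen by Makinson's theorem to validate $\mathsf L'_c$.

The admissible sets are the finite unions of products $U=U_1\times U_2\times U_3$ of admissible sets. They form a countable Boolean algebra. It is closed under the modalities because
$$\Diamond_aU=U_1\times\Diamond U_2\times U_3,$$
$$\Diamond_bU=(\Diamond U_1\times(U_2\cap Q)\times U_3)\cup(U_1\times(U_2\setminus Q)\times\Diamond U_3).$$
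Each of $R_a,R_b$ is a disjoint union of copies of the given relations, and admissible sets have admissible traces on each copy. So the frame validates $\bigotimes\mathbf L'$.

After renaming, the formulas chosen below for different factors share no letters. Interpret their letters by the corresponding coordinates, and use the other letters to name all admissible sets. In the resulting model, $\mathbf L|_{alt}$ is true everywhere, so both parts of Lemma 3.3 apply.

(1) Let $\theta$ be $\mathsf L'_a$-consistent and of depth at most one, and satisfy it in $\mathcal M_2$. Then $\theta_a$ is alternating and true somewhere in the product, so $\neg\theta\notin\mathsf L_a$.

For the other parts, use $r_b=3$ to choose an $\mathsf L_b$-returning $\chi$ of depth at most one, with nonempty truth set $H$ in $\mathcal M_3$. Then $\chi_b$ holds throughout
$$Y_0=W_1\times(W_2\setminus Q)\times H.$$
Since $\chi^y=\chi$, Lemma 3.3(1), with $y$ naming $\varnothing$, shows that $Y_0$ is $a$-transparent.

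(2) Satisfy an arbitrary $\mathsf L'_a$-consistent $\theta$ in $\mathcal M_2$, and take $Q=\varnothing$. Let $y$ name $Y_0$. This set is closed under $R_a$, so $(\theta^y)_a$ agrees with $\theta_a$ on it and holds somewhere. By Lemma 3.3(2), $\theta$ is $\mathsf L_a$-consistent.

(3) Satisfy an arbitrary $\mathsf L'_b$-consistent $\theta$ in $\mathcal M_1$. Choose an $\mathsf L_a$-returning $\rho$ such that $q\wedge\rho^{\neg q}$ has nonempty truth set $E$ in $\mathcal M_2$, and let $Q$ be the value of $q$.

Let $y$ name $Y_0$. Then $y$ agrees with $\neg q$ on the $R_a$-closed set $W_1\times W_2\times H$. Hence $(\rho^y)_a$ holds throughout $G=W_1\times E\times H$, and $G$ is $b$-transparent by Lemma 3.3(1).

Since $E\subseteq Q$, the set $G$ is an $R_b$-closed union of copies of $\mathcal M_1$. If $z$ names $G$, then $(\theta^z)_b$ holds somewhere in $G$. By Lemma 3.3(2), $\theta$ is $\mathsf L_b$-consistent.

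(4) Satisfy an $\mathsf L'_b$-consistent, $\mathsf L_b$-guarded $\theta$ in $\mathcal M_1$. Choose an $\mathsf L_a$-returning $\rho$ with nonempty truth set $Q$ in $\mathcal M_2$. For a formula $\gamma$ in the letters of $\theta$, let $Z_\gamma$ be its truth set in $\mathcal M_1$, and put $G_\gamma=Z_\gamma\times Q\times H$. First observe:

$(*)$ If $G_\gamma$ is $a$-transparent, then it is $b$-transparent.

Indeed, $Z_\gamma\times W_2\times H$ is contained in $G_\gamma\cup Y_0$ and so is $a$-transparent. It is also closed under $R_a$. If $y$ names it, then $(\rho^y)_a$ holds throughout $G_\gamma$, and Lemma 3.3(1) applies.

We now show by induction on depth that for each $\mathsf L_b$-guarded $\gamma$ in the letters of $\theta$, there is a letter $y$ naming a $b$-transparent set such that $(\gamma^y)_b$ holds throughout $G_\gamma$.

Let $\gamma_1,\dots,\gamma_m$ be the guards of $\gamma$, where possibly $m=0$. Let $Y_i$ be the set given by the induction hypothesis for $\gamma_i$. As $\gamma_i$ is returning, $G_{\gamma_i}$ is $a$-transparent by Lemma 3.3(1), and hence $b$-transparent by $(*)$. Let $y$ name the $b$-transparent set $\bigcup_{i=1}^m(Y_i\cup G_{\gamma_i})$.

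Inserted occurrences of $y$ are positive, so $(\gamma_i^y)_b$ holds on $G_{\gamma_i}$. So does $y$, and therefore so does $(\gamma_i^{(y)})_b$. Thus $(\gamma_i\to\gamma_i^{(y)})_b$ holds throughout $G_\top$, which is an $R_b$-closed union of copies of $\mathcal M_1$. By monotonicity, $(\gamma\to\gamma^y)_b$ holds there too, completing the induction.

Taking $\gamma=\theta$ and applying Lemma 3.3(2) shows that $\theta$ is $\mathsf L_b$-consistent. ∎

## 4 Which logics collapse?

Theorem 3.4 provides a canonical representative for each class of collapsing systems. The *core* of $\mathbf L$ is the profile $\mathbf L^\circ$ whose $a$-th member is the normal logic generated by $\mathrm{Vis}_a(\mathbf L,\mathbf L)$.

**Theorem 4.1.** For every profile $\mathbf L$, the core $\mathbf L^\circ$ is the least profile, under agentwise inclusion, with the same agent-alternating theorems as $\mathbf L$. Consequently, $\mathbf L|_{alt}=\mathbf L'|_{alt}$ iff $\mathbf L^\circ=\mathbf L'^\circ$.

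*Proof.* Say that $\mathbf L'$ *matches* $\mathbf L$ if $\mathsf L_a^1=(\mathsf L'_a)^1$ for all $a$, and $\mathsf L_a=\mathsf L'_a$ whenever $r(\mathsf L_b,\mathsf L_b)=3$ for some $b\ne a$. Having rank 3 depends only on theorems of depth at most one. Lower ranks of an agent affect the visible parts only when another agent has rank 3. So matching implies $\mathrm{Vis}_a(\mathbf L,\mathbf L')=\mathrm{Vis}_a(\mathbf L,\mathbf L)$ for all $a$.

The core matches $\mathbf L$, so Theorem 3.4 gives $\mathbf L|_{alt}\subseteq\mathbf L^\circ|_{alt}$. The reverse inclusion is trivial.

If $\mathbf L|_{alt}=\mathbf L'|_{alt}$, then Proposition 3.6(1) and (2), applied in both directions, show that $\mathbf L'$ matches $\mathbf L$. Theorem 3.4 then gives $\mathsf L_a^\circ\subseteq\mathsf L'_a$ for all $a$. ∎

When all agents share a logic $\mathsf L$, we write $\mathsf L|_{alt}$. In this case the classes can be listed. For $n\ge1$, put
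$$\mathsf w_n=\bigwedge_{i=1}^n\Diamond\Big(p_i\wedge\bigwedge_{j<i}\neg p_j\Big),\qquad\mathsf T_n=\mathsf w_n\to(\Box p\to p).$$
The *width* of $\mathsf L$ is the supremum of the $n$ for which $\mathsf w_n$ is $\mathsf L$-consistent, and is $0$ if there are none. Call $\mathsf L$ *conditionally factive* if $\mathsf T_n\in\mathsf L$ for some $n$ with $\mathsf w_n$ consistent in $\mathsf L$.

Let $\mathsf K^{\le n}$, for $n\ge0$, and $\mathsf{KD}^{\le n}$, for $n\ge1$, be the normal extensions of $\mathsf K$ and $\mathsf{KD}$ by $\neg\mathsf w_{n+1}$. For $n=\omega$, add no axiom.

**Theorem 4.2.** Let $\mathsf L$ be a consistent normal logic of width $n\le\omega$.

1. If $\mathsf L$ is conditionally factive, then $\mathsf L'|_{alt}=\mathsf L|_{alt}$ only for $\mathsf L'=\mathsf L$.
2. Otherwise, $\mathsf L|_{alt}=\mathsf{KD}^{\le n}|_{alt}$ if $\Diamond\top\in\mathsf L$, and $\mathsf L|_{alt}=\mathsf K^{\le n}|_{alt}$ if not. The fragments in these two lists are pairwise distinct.

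In particular, $\mathsf L$ collapses to $\mathsf K$ or $\mathsf{KD}$ iff it contains none of the formulas $\mathsf T_m$.

*Proof.* Let $\chi$ have depth at most one and not contain $p$. Suppose that it holds at a world $x$ of some model, and that the successors of $x$ show exactly $m\ge1$ valuations of its letters. We first prove:

$(**)$ If $\mathsf T_m\notin\mathsf L$, then $\chi\wedge\Box p\wedge\neg p$ is $\mathsf L$-consistent.

Satisfy $\mathsf w_m\wedge\Box p\wedge\neg p$ at a world $x'$ of an $\mathsf L$-frame. Partition the $p$-worlds into $m$ admissible sets, each containing a successor of $x'$. Give the letters of $\chi$ the $m$ valuations on these sets, and their valuation at $x$ on the remaining worlds. Then $\chi$ holds at $x'$.

Next, $r(\mathsf L,\mathsf L)=3$ iff $\mathsf L$ is conditionally factive. For one direction, if $\mathsf T_m\in\mathsf L$, then $\mathsf w_m$ is returning. For the other, let $\chi$ be returning, of depth at most one, and true at $x$ in a model on an $\mathsf L$-frame. Then $\chi\wedge\Box p\to p\in\mathsf L$. Substituting $\bot$ for $p$ shows that $x$ has a successor. With $m$ as above, $\mathsf w_m$ is consistent, and $\mathsf T_m\in\mathsf L$ by $(**)$.

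Part (1) now follows from Proposition 3.6(1) and (2), applied in both directions.

For (2), the core is generated by $\mathsf L^1$. By $(**)$, a formula of depth at most one is $\mathsf L$-consistent iff it holds at some world whose successors show $m$ valuations of its letters, where either $1\le m\le n$, or $m=0$ and $\Diamond\top\notin\mathsf L$. So the core depends only on $n$ and on whether $\Diamond\top\in\mathsf L$.

Full $m$-ary trees, for finite $1\le m\le n$, show that $\mathsf K^{\le n}$ and $\mathsf{KD}^{\le n}$ have width $n$ and are not conditionally factive. The irreflexive singleton shows that $\Diamond\top\notin\mathsf K^{\le n}$. Theorem 4.1 gives the stated equalities. The depth-one formulas $\Diamond\top$ and $\neg\mathsf w_m$ separate the listed fragments.

Finally, if $\mathsf L$ contains no $\mathsf T_m$, then it has width $\omega$ and (2) applies. Conversely, $\mathsf K$ and $\mathsf{KD}$ contain no $\mathsf T_m$, and collapsing preserves depth-one theorems. ∎

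**Example 4.3 (The cube and beyond).** An irreflexive root seeing an $n$-element cluster refutes $\mathsf T_n$ on a $\mathsf{KD45}$-frame. An irreflexive symmetric star with $n$ leaves does so on a $\mathsf{KDB}$-frame. The logics $\mathsf{KB5},\mathsf T,\mathsf B,\mathsf{S4},\mathsf{S5}$ contain $\mathsf T_1$ and have positive width. This yields [3, Theorem 3.6].

The same test shows that no two consistent normal extensions of $\mathsf T$ collapse. It also shows that every normal logic contained in $\mathsf{GL.3}$ collapses to $\mathsf K$, since finite strict linear orders refute $\Diamond\top$ and every $\mathsf T_n$.

**Example 4.4 (Mixed agents).** For $\mathsf K,\mathsf{K4},\mathsf{K5},\mathsf{K45}$ and their serial versions, $r(\mathsf L,\mathsf L)=0$. If $\rho$ holds at $x$ in a Kripke model of the relevant class, add a copy of $x$ with the same successors and no predecessors. The frame conditions are preserved, and making $p$ false only at the copy refutes $\rho\langle p\rangle\to p$.

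For $\mathsf{KB}$ and $\mathsf{KDB}$ the rank is 2, as $\Diamond\Box\top$ witnesses condition 2 and neither logic is conditionally factive. The other five logics of the cube have rank 3.

Now $\mathsf T^1=\mathsf{S5}^1$: restrict a reflexive model to the successors of a world and make the relation universal. So, for two agents, $(\mathsf{KD45},\mathsf{S5})$ has core $(\mathsf{KD45},\mathsf T)$, while $(\mathsf{KDB},\mathsf{S5})$ is its own core. This explains the examples in §1.

**Example 4.5 (The guarded clause is needed).** Let $A=\{a,b\}$ and $\mathsf L_a=\mathsf{KB}$, and let $\mathsf L'_a$ be the logic of the reflexive singleton. The formula $\Diamond\Box\top$ gives $r_a\ge1$. If $q\wedge\rho^{\neg q}$ holds at the singleton, then $\rho$ holds even with its nested modal subformulas replaced by $\bot$. Copying the valuation to the irreflexive two-cycle, with $p$ true at just one world, refutes $\rho\langle p\rangle\to p$. Hence $r_a=1$.

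First take $\mathsf L_b=\mathsf{S4}$ and $\mathsf L'_b=\mathsf T$. The formula $\Box q\wedge\Diamond\Diamond\neg q$ is $\mathsf{S4}$-guarded and is consistent in $\mathsf T$ but not in $\mathsf{S4}$. So $\mathbf L|_{alt}\not\subseteq\mathbf L'|_{alt}$, although $\mathsf L_b^1\subseteq\mathsf L'_b$.

Next let $\mathsf L_b$ be the logic of two frames, the two-element cluster and the path $0\to1$. Define $\mathsf L'_b$ likewise with the path $0\to1\to2$. Then $\mathsf w_2$ gives $r_b=3$, and $\Diamond\Diamond\Box\bot$ gives $\mathsf L_b\not\subseteq\mathsf L'_b$. In the longer path, world $1$ generates an acyclic $\mathsf L_b$-frame, so no $\mathsf L_b$-returning formula holds there. An $\mathsf L_b$-guarded formula true at $0$ therefore stays true when $2$ is deleted. All other worlds generate $\mathsf L_b$-frames. Thus $\mathsf L_b^g\subseteq\mathsf L'_b$, and $\mathbf L|_{alt}\subseteq\mathbf L'|_{alt}$.

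## 5 Agent-nonrepeating formulas

For $X\subseteq A$, let $\mathcal L_X$ consist of the Boolean combinations of letters and formulas $\bigcirc_c\psi$ with $c\in X$ and $\psi\in\mathcal L_{X\setminus\{c\}}$. The members of $\mathcal L_A$ are the *agent-nonrepeating* formulas, and $\mathbf L|_{nr}=\bigotimes\mathbf L\cap\mathcal L_A$. The following extends [3, Theorem 4.7] from the cube to all profiles.

**Theorem 5.1.** $\mathbf L|_{nr}\subseteq\mathbf L'|_{nr}$ iff $\mathsf L_a^1\subseteq\mathsf L'_a$ for every $a\in A$.

*Proof.* Necessity is proved as in Proposition 3.6(1). For sufficiency, let $\varphi\in\mathcal L_A$ be $\bigotimes\mathbf L'$-consistent, and use the notation of Proposition 3.5. Each $\delta_c^1(t)$ has depth at most one and so is $\mathsf L_c$-consistent.

Take labels $(t,X)$ with $t\in T$ and $X\subseteq B$. For $c\notin X$, label any $\mathsf L_c$-frame constantly by $(t,X)$. For $c\in X$, satisfy $\delta_c^1(t)$ on an $\mathsf L_c$-frame. Label its truth set by $(t,X)$, any other world satisfying some $\hat s$ by $(s,X\setminus\{c\})$, and the rest by $(t,\varnothing)$. Take disjoint unions, glue, and interpret letters by types as before.

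At a world labeled $(t,X)$ with $c\in X$, the types of the $c$-successors form a member of $C_c(t)$, and their second coordinates include $X\setminus\{c\}$. By induction, a subformula of $\varphi$ in $\mathcal L_X$ holds at a world labeled $(t,X)$ iff it belongs to $t$. Since $\varphi\in\mathcal L_B$, it is satisfied. ∎

Ding, Holliday, and Zhang ask whether a more expressive natural fragment collapses $\mathsf{S5}$ to $\mathsf T$. The answer is negative for fragments defined solely by permitted nesting patterns. For a prefix-closed set $\Pi$ of finite sequences of agents, let $\mathcal L[\Pi]$ contain those formulas in which, for each modality, the sequence of agents leading to it and including it belongs to $\Pi$.

**Proposition 5.2.** Multi-agent $\mathsf T$ and $\mathsf{S5}$ agree on $\mathcal L[\Pi]$ iff no sequence in $\Pi$ repeats an agent.

*Proof.* If there is no repetition, use Theorem 5.1 or [3, Theorem 4.6]. Otherwise, a shortest sequence with a repetition has the form $uava$, with $a$ in neither $u$ nor $v$. Writing $\Box_u,\Box_v$ for the corresponding strings of boxes,
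$$\Box_u(\Diamond_a\Box_v\Box_ap\to p)$$
is an $\mathsf{S5}$-theorem in $\mathcal L[\Pi]$. When all relations other than $R_a$ are the identity, it reduces to $\Diamond_a\Box_ap\to p$, which fails on a reflexive frame. ∎

## 6 What changes with common belief?

We briefly settle the questions about axiom $\mathsf 4$ raised in [3, §6]. Let $C$ be the box for the transitive closure $R^+$ of $\bigcup_aR_a$, with dual $\widehat C$. Let $\mathsf{CL}$ be the set of validities, in the language with $C$, of the Kripke frames for multi-agent $\mathsf L$.

The fragment $\mathcal L_{alt}\mathcal C^p$ consists of the Boolean combinations of alternating formulas and formulas whose only modality is $C$. The larger fragment $\mathcal C_{alt}$ adds the clause $C\varphi$ to the grammars of Definition 2.1. In [3] it is asked whether the first fragment collapses $\mathsf{CKD4}$ to $\mathsf{CKD}$. It is also conjectured that for infinite $A$ the first fragment, and perhaps the second, collapses as much as $\mathcal L_{alt}$.

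**Proposition 6.1.**

1. For every $A$, $\mathsf{CKD4}$ and $\mathsf{CKD}$ differ on $\mathcal L_{alt}\mathcal C^p$.
2. For every $A$, $\mathsf{CK4}$ and $\mathsf{CK}$ differ on $\mathcal C_{alt}$.
3. For infinite $A$, $\mathsf{CK4}$ and $\mathsf{CK}$ agree on $\mathcal L_{alt}\mathcal C^p$.

*Proof.* For (1) and (2), consider
$$\Box_ap\to\widehat C(p\wedge\widehat Cp)\qquad\text{and}\qquad(\Box_ap\wedge C(\Box_ap\to q))\to\Box_aq.$$
The first is valid when $R_a$ is serial and transitive, and the second when it is transitive. Both fail at $0$ if every relation is the successor relation on $\mathbb N$, $p$ holds only at $1$, and $q$ holds nowhere.

For (3), let $\varphi\in\mathcal L_{alt}\mathcal C^p$ hold at $w$, and choose an agent $e$ not occurring in it. Replacing $R_e$ by $R^+$ does not affect $\varphi$. Adapting the unraveling of [3], take the finite paths from $w$ in which no agent other than $e$ labels two consecutive steps, with the valuations of their endpoints.

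For $a\ne e$, let $R_a$ extend a path by one $a$-step. Let $R_e$ extend it by one or more $e$-steps. All these relations are transitive. The endpoint map is a bounded morphism for $R^+$, so it preserves formulas whose only modality is $C$. By induction, a path ending in an $a$-step agrees with its endpoint on $e$-free formulas of $\mathcal L_{-a}$. Hence the trivial path agrees with $w$ on $e$-free alternating formulas, and so satisfies $\varphi$. ∎

## 7 Discussion

For fusions of normal logics, the effect of an axiom on agent-alternating reasoning is governed by forced cycles. If no agent is conditionally factive, only theorems of depth at most one matter. One conditionally factive agent exposes the entire logic of every other agent. How much of her own logic is exposed depends on the cycles that their logics force.

Theorem 3.4 is a structural characterization, and we do not claim that ranks can be computed from finite axiomatizations. It would be useful to identify broad classes of logics for which they can.

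Our proofs also depend on the independence of the agents. An interaction axiom such as $\Box_ap\to\Box_bp$ need not survive gluing, and common belief links the agents in a similar way. A general classification in either setting remains to be found.
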